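# On the optimal $p$-compliance problem without the connectedness assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal $p$-compliance problem with length penalization has no solution among arbitrary closed sets. We show that this failure comes from clamping every component at no cost. If the components are rigid but free to move, and only a bounded number of points is clamped, then a minimizer exists among all closed sets, for every $N\ge2$ and $p>N-1$. It is a simple arc near almost all of its points. Our integrability exponent for the load is sharp.

## 1 Introduction

Fix $N\ge 2$, $p\in(N-1,+\infty)$ and a nonempty bounded open set $\Omega\subset\mathbb R^N$. Put
$$q_1=\frac{Np}{Np-N+1},$$
and fix $q_*\in(1,q_1)$, with $q_*'<Np/(N-p)$ if $p<N$. For $f\in L^{q_*}(\Omega)$ and a closed set $\Sigma\subset\overline\Omega$, the energy and the $p$-compliance are
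$$E_{f,\Omega}(u)=\frac1p\int_\Omega|\nabla u|^p-\int_\Omega fu,\qquad C_{f,\Omega}(\Sigma)=-\min_{W^{1,p}_0(\Omega\setminus\Sigma)}E_{f,\Omega}.$$

The functional $C_{f,\Omega}+\lambda\mathcal H^1$ has a minimizer among connected closed sets. Bulanyi [3] proved that for $f\ne0$ it has none among all closed sets, because many tiny segments bring both terms close to zero. Each of those segments is held at height zero for free. Connectedness therefore plays two roles. It makes the length lower semicontinuous, and it allows a rigid structure to be held in place by clamping just one of its points. We ask whether existence survives if we drop the topological constraint and limit only the number of clamped points.

Given a finite set $A\subset\overline\Omega$ of *anchors*, let $\mathcal T(\Sigma,A)$ be the space of Lipschitz functions with compact support in $\Omega\setminus A$ that are locally constant on some neighborhood of $\Sigma$. Define
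$$C_{f,\Omega}(\Sigma;A)=-\inf_{\mathcal T(\Sigma,A)}E_{f,\Omega}.$$
If $\Sigma$ is connected and $a\in\Sigma$, then $\mathcal T(\Sigma,\{a\})$ consists of the Lipschitz functions with compact support in $\Omega\setminus\Sigma$. Hence $C_{f,\Omega}(\Sigma;\{a\})=C_{f,\Omega}(\Sigma)$, and the definition extends the compliance of connected sets.

**Problem 1.1.** Given $\lambda>0$ and an integer $k\ge0$, minimize
$$\mathcal G(\Sigma,A)=C_{f,\Omega}(\Sigma;A)+\lambda\mathcal H^1(\Sigma\cap\Omega)$$
over all closed $\Sigma\subset\overline\Omega$ and all $A\subset\overline\Omega$ with $\#A\le k$.

Length along $\partial\Omega$, which is already clamped, is not charged. This convention does not affect the nonexistence result of [3]. A solution of Problem 1.1 also minimizes the compliance among sets of no greater length. We do not treat other prescribed lengths.

The connected problem was studied in [6, 7, 5, 4], and connected elastic reinforcements in [1]. For $N=2$, passing to a conjugate function turns Problem 1.1 locally into a problem of Mumford–Shah type; this duality was used for connected sets in [7]. In the plane, our existence and regularity theorems are thus variants of classical ones [11, 8, 14, 9] (see also the recent preprint [18] on the quadratic Mumford–Shah functional).

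The main novelty is the case $N\ge3$. There is then no scalar conjugate function to which $SBV$ compactness applies, and the usual competitor, obtained by adding a sphere, has infinite length. To our knowledge, no existence theorem among arbitrary closed sets was known in this case. A different Mumford–Shah functional in higher codimension, based on distributional Jacobians, is studied in a weak setting in [15].

Several ideas below are borrowed. Minimizing first among sets with finitely many components and then proving a uniform concentration estimate is the scheme of Dal Maso, Morel and Solimini [8]. The density iteration follows [11]. The flux $\theta$ carried by $\Sigma$ plays the part of the jump in David's theory [9]. Related competitors made of grids and chords appear in [19, 4], and the ball construction is that of Jerrard [16] and Sandier [21].

We call $\Sigma$ *reduced* if it is the support of $\mathcal H^1\llcorner(\Sigma\cap\Omega)$. Replacing $\Sigma$ by this support does not change $\mathcal G$ (Remark 2.4). Our results are the following.

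**Theorem 1.2.** *Let $f\in L^{q_1}(\Omega)$. Then Problem 1.1 has a solution for every $\lambda>0$ and $k\ge0$.*

**Theorem 1.3.** *Let $f\in L^{q_1}(\Omega)$ and let $(\Sigma,A)$ be a solution with $\Sigma$ reduced.*

*(i) There is $C=C(N,p,\lambda)$ such that, for each compact $D\subset\Omega\setminus A$ and all sufficiently small $r$,*
$$C^{-1}r\le\mathcal H^1(\Sigma\cap B_r(x))\le Cr\qquad\forall x\in\Sigma\cap D.$$

*(ii) $\mathcal H^1$-almost every point of $\Sigma\cap\Omega$ has a neighborhood in $\Sigma$ that is a simple arc. If $f\in L^q(\Omega)$ with $q>q_1$, the arc is $C^{1,\alpha}$ for some $\alpha=\alpha(N,p,q)>0$.*

**Theorem 1.4.** *There is a positive $f\in\bigcap_{1\le q<q_1}L^q(\Omega)$ for which Problem 1.1 has no solution, whatever $\lambda$ and $k$.*

Solutions can have arbitrarily many unanchored components (Remark 4.3), so Problem 1.1 does not reduce to the connected problem.

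## 2 Preliminaries

We write $B_r=B_r(0)$ and $B=B_1$. "Near" means "on some neighborhood of". Constants $c,C>0$ depend only on $N,p,\lambda$ and on any parameter shown as a subscript.

If $Y$ is a Borel set of finite length, $I$ is an interval and $v\in L^1(\mathbb R^N)$, then
$$\int_I\#(Y\cap\partial B_t(x))\,dt\le\mathcal H^1(\{y\in Y:|y-x|\in I\})\quad\text{for all }x,\tag{2.1}$$
$$1\le\limsup_{r\to0}r^{-1}\mathcal H^1(Y\cap B_r(x))\le2\quad\text{for }\mathcal H^1\text{-a.e. }x\in Y,\tag{2.2}$$
$$\lim_{r\to0}r^{-1}\int_{B_r(x)}|v|=0\quad\text{for }\mathcal H^1\text{-a.e. }x\in\mathbb R^N.\tag{2.3}$$
See [17, Theorems 7.7 and 6.2] and [13, Section 2.4.3]. Moreover, if a Radon measure $\mu$ satisfies $\limsup_{r\to0}\mu(B_r(x))/(2r)\ge1$ on a Borel set $Y$, then $\mathcal H^1(Y)\le\mu(Y)$ [2, Theorem 2.56].

**Definition 2.1.** A *flux* for $(\Sigma,A)$ is a field $\sigma\in L^{p'}(\Omega;\mathbb R^N)$ such that $\int_\Omega\sigma\cdot\nabla\varphi=\int_\Omega f\varphi$ for all $\varphi\in\mathcal T(\Sigma,A)$.

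By Young's inequality, every flux satisfies
$$C_{f,\Omega}(\Sigma;A)\le\frac1{p'}\int_\Omega|\sigma|^{p'}.\tag{2.4}$$
Equality holds for the *optimal flux* $|\nabla u|^{p-2}\nabla u$, where $u$ minimizes $E_{f,\Omega}$ on the closure of $\mathcal T(\Sigma,A)$ in $W^{1,p}_0(\Omega)$.

**Proposition 2.2.** *Let $\psi\in C^1_c(\mathbb R^N)$, $\eta>0$ and $D=\{y:\operatorname{dist}(y,\operatorname{spt}\nabla\psi)\le\eta\}$. Let $\Sigma_j$ be closed sets with $\mathcal H^1(\Sigma_j\cap D)\to0$. For large $j$ there are Lipschitz functions $\psi_j$, locally constant near $\Sigma_j$ and equal to $\psi$ outside $D$, which converge to $\psi$ uniformly and in $W^{1,p}$.*

*Proof.* Cover the $i$-th coordinate projection of $\Sigma_j\cap D$ by an open set $U_{ij}\subset\mathbb R$ with $|U_{ij}|\to0$. The map $\Phi_j$ with components $\int_0^{y_i}\mathbf 1_{\mathbb R\setminus U_{ij}}$ is locally constant near $\Sigma_j\cap D$ and tends uniformly to the identity. Put $\psi_j=\psi\circ\Phi_j$. Once $|\Phi_j-\mathrm{id}|<\eta$, we have $\psi_j=\psi$ outside $D$. Finally, $\partial_i\psi_j=\mathbf 1_{\mathbb R\setminus U_{ij}}(y_i)\,(\partial_i\psi)\circ\Phi_j\to\partial_i\psi$ in $L^p$. ∎

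**Corollary 2.3.** *If $A_j\to A$ in the Hausdorff sense and $\mathcal H^1(\Sigma_j\cap D)\to0$ for every compact $D\subset\Omega\setminus\Sigma$, then $C_{f,\Omega}(\Sigma;A)\le\liminf_j C_{f,\Omega}(\Sigma_j;A_j)$.*

*Proof.* By mollification, smooth functions are dense in $\mathcal T(\Sigma,A)$. For such a function $\psi$, apply Proposition 2.2 with $\eta$ so small that $D\subset\Omega\setminus(\Sigma\cup A)$. Then $\psi_j\in\mathcal T(\Sigma_j,A_j)$ for large $j$, and $E_{f,\Omega}(\psi_j)\to E_{f,\Omega}(\psi)$. ∎

**Remark 2.4.** Applied to a constant sequence, the corollary shows that reducing $\Sigma$ does not increase the compliance. The reverse inequality holds by inclusion.

**Proposition 2.5.** *The following hold for Lipschitz functions $\psi$ on $\overline B$.*

*(i) If $\psi$ equals a constant $z$ on a segment of length $t$, then $|z-\bar\psi|\le Ct^{-1/p}\|\nabla\psi\|_p$, where $\bar\psi$ is the mean of $\psi$.*

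*(ii) For each $\delta>0$ there is a finite union $\Gamma$ of radii of $\overline B$, passing within $\delta$ of every point of $\partial B$, such that*
$$\|\psi\|_{L^p(\partial B)}+\|\psi\|_{L^{q_*'}(B)}\le\delta\|\nabla\psi\|_p\quad\text{whenever }\psi=0\text{ on }\Gamma.$$

*Proof.* Extend to $\mathbb R^N$ and apply Morrey's inequality in the hyperplanes orthogonal to a segment $I\subset\overline B$. Since $p>N-1$, this bounds the restriction operator $W^{1,p}(B)\to L^p(I)$ uniformly in $I$. Poincaré's inequality then gives (i).

For (ii), let $(\xi_i)$ be dense in $\partial B$ and $\Gamma_n=\bigcup_{i\le n}[0,\xi_i]$. Suppose that the inequality fails for infinitely many $\Gamma_n$, with functions normalized by $\|\nabla\psi_n\|_p=1$. By (i) and the compactness of the two embeddings, a subsequence converges weakly in $W^{1,p}(B)$ to some $\psi\ne0$. The trace of $\psi$ on each $[0,\xi_i]$ vanishes. The map $\xi\mapsto\psi(\,\cdot\,\xi)\in L^p(0,1)$ is continuous, being a uniform limit of the corresponding maps for smooth functions. So it vanishes identically and $\psi=0$, a contradiction. ∎

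**Theorem 2.6.** *There are $\gamma\in(0,1)$ and $C_0\geq 1$, depending on $N,p$, with the following property. If $G$ is empty or a diameter of $\overline B$, and $w\in W^{1,p}(B)$ is $p$-harmonic in $B\setminus G$ and vanishes $p$-quasi everywhere on $G\cap B$, then*
$$\int_{B_t}|\nabla w|^p\le C_0t^{1+\gamma}\int_B|\nabla w|^p\qquad\forall t\in(0,1).$$

*Proof.* For $G=\emptyset$ this follows from the interior gradient bound [12]. For a diameter, see [4, Section 3]. ∎

For a closed set $\Sigma$ and $y\in\Sigma$, let $\beta(y,r)$ be the infimum over lines $P\ni y$ of
$$\frac1r\Big(\sup_{\Sigma\cap B_r(y)}\operatorname{dist}(\cdot,P)+\sup_{P\cap B_r(y)}\operatorname{dist}(\cdot,\Sigma)\Big).$$

**Theorem 2.7.** *If $\beta(y,r)\to0$ as $r\to0$, uniformly for $y\in\Sigma$ near $x\in\Sigma$, then $x$ has a neighborhood in $\Sigma$ that is a simple arc. If $\beta(y,r)=O(r^\alpha)$ uniformly, with $\alpha\in(0,1)$, the arc is $C^{1,\alpha}$.*

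*Proof.* See [20] and [10, Proposition 9.1]. ∎

## 3 Proof of Theorem 1.2

Let $\mathcal H^1(\Sigma\cap\Omega)<\infty$ and let $\sigma$ be a flux for $(\Sigma,A)$. Except in Lemmas 3.1 and 3.2, we assume in this section that $f\in L^{q_1}(\Omega)$. Define
$$e(x,r)=\frac1r\int_{B_r(x)}|\sigma|^{p'},\qquad \ell(x,r)=\frac{\mathcal H^1(\Sigma\cap B_r(x))}r,\qquad F=\frac e{p'}+\lambda\ell,$$
$$m(x,r)=\#(\Sigma\cap\partial B_r(x)),\qquad g(x,r)=\|f\|_{L^{q_1}(B_r(x))}^{p'}.$$

A ball $B_\rho(x)$ is *good* if its closure lies in $\Omega\setminus A$, $m(x,\rho)<\infty$, and $\rho$ is a Lebesgue point of $t\mapsto\sigma(x+t\,\cdot)\in L^{p'}(\partial B)$. For each $x\in\Omega\setminus A$, almost every $\rho<\operatorname{dist}(x,\partial\Omega\cup A)$ gives a good ball.

We always examine a good ball after normalizing it to $B$. This replaces $\Sigma,\sigma,f$ by
$$(\Sigma-x)/\rho,\qquad\rho^{(N-1)/p'}\sigma(x+\rho\,\cdot),\qquad f_{x,\rho}=\rho^{N/q_1}f(x+\rho\,\cdot).$$
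Fluxes remain fluxes, and $e,\ell,m,g$ and the integral of $|\sigma|^{p'}$ over the boundary sphere are unchanged. We then write $S=\Sigma\cap\partial B$ and $h=\sigma\cdot\nu$ on $\partial B$, where $\nu$ is the outer normal. For compact $G\subset\overline B$, let $\mathcal L(G)$ be the space of Lipschitz functions on $\overline B$ that are locally constant near $G$.

We need five lemmas. The first one localizes the problem.

**Lemma 3.1.** *Let $B$ be good. There is $\theta:S\to\mathbb R$ such that the form*
$$\Lambda(\psi)=\int_Bf\psi+\int_{\partial B}h\psi+\sum_{a\in S}\theta(a)\psi(a)$$
*satisfies*
$$\int_B\sigma\cdot\nabla\psi=\Lambda(\psi)\qquad\forall\psi\in\mathcal L(\Sigma\cap\overline B).\tag{3.1}$$
*In particular $\Lambda(1)=0$. Moreover, let $G$ be compact with $S\subset G\subset\overline B$, and suppose that*
$$M(G):=\sup\{\Lambda(\psi):\psi\in\mathcal L(G),\ \|\nabla\psi\|_p\le1\}<\infty.$$
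*Then $((\Sigma\setminus B)\cup G,A)$ has a flux $\sigma'$ with $\sigma'=\sigma$ outside $B$ and $\|\sigma'\|_{L^{p'}(B)}\le M(G)$.*

*Proof.* For $\psi\in\mathcal L(\Sigma\cap\overline B)$ and $\varphi\in\mathcal T(\Sigma\setminus B,A)$, consider the linear form
$$Q(\psi,\varphi)=\int_B(\sigma\cdot\nabla\psi-f\psi)+\int_{\Omega\setminus B}(\sigma\cdot\nabla\varphi-f\varphi)-\int_{\partial B}h(\psi-\varphi).$$
Suppose that $\psi=\varphi$ on $S$. Both functions are locally constant near $S$, so they agree on a neighborhood of $S$ in $\overline B$. For small $t$, this neighborhood contains $\Sigma\cap\{1-t\le|y|\le1\}$. With $\chi_t=\min\{1,(1-|y|)_+/t\}$, it follows that $\varphi+\chi_t(\psi-\varphi)\in\mathcal T(\Sigma,A)$. Testing $\sigma$ with this function and letting $t\to0$ gives $Q(\psi,\varphi)=0$.

Thus $Q$ factors through $(\psi-\varphi)|_S$, that is, $Q(\psi,\varphi)=\sum_S\theta(a)(\psi(a)-\varphi(a))$ for some $\theta$. Taking $\varphi=0$ gives (3.1). Taking $\psi=0$ gives
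$$\int_{\Omega\setminus B}\sigma\cdot\nabla\varphi+\Lambda(\varphi)=\int_\Omega f\varphi.$$
By the Hahn–Banach theorem there is $\sigma'\in L^{p'}(B;\mathbb R^N)$, of norm $M(G)$, with $\int_B\sigma'\cdot\nabla\psi=\Lambda(\psi)$ on $\mathcal L(G)$. By the last identity, its extension by $\sigma$ is the required flux. ∎

The cost of this replacement is
$$W(G)=\frac1{p'}M(G)^{p'}+\lambda\mathcal H^1(G),$$
or $\rho W(G)$ in the original variables. If $(\Sigma,A)$ solves Problem 1.1 and $\sigma$ is optimal, then (2.4) gives, in every good ball,
$$F(x,\rho)\le W(G)\qquad\text{for all compact $G$ with } S\subset G\subset\overline B.\tag{3.2}$$
We call $(\Sigma,\sigma)$ *weakly minimal* in an open set $U\subset\Omega\setminus A$ if (3.2) holds whenever the good ball is centered on $\Sigma$, its closure lies in $U$, and $G$ is connected or empty.

Fix $s\in(1,p')$ such that the trace $W^{1,p}(B)\to L^{s'}(\partial B)$ is bounded. In a normalized good ball, put
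$$H=\|h\|_{L^s(\partial B)}+\|f\|_{L^{q_*}(B)}.$$

**Lemma 3.2.** *Let $B$ be good.*

*(i) If $S=\emptyset$, then $M(\emptyset)\le CH$. If $G\supset S$ is connected and contains a segment of length $t$, then $M(G)\le C_tH$.*

*(ii) If $S=\{a,b\}$ and $G$ is the union of two segments of length $t$ issuing from $a$ and $b$, then $M(G)\le C_t(H+|\theta(b)|)$.*

*(iii) For each $\delta\in(0,1)$ there is a connected finite union of segments $G$, with $S\subset G\subset\overline B$, such that*
$$W(G)\le C_\delta+\delta\Big(\int_{\partial B}|\sigma|^{p'}+\#S+\|f\|_{L^{q_*}(B)}^{p'}\Big).$$

*Proof.* Since $\Lambda(1)=0$, we may subtract a constant from $\psi\in\mathcal L(G)$. In (i) subtract its mean, or its value on $G$. In (ii) subtract $\psi(a)$. The estimates then follow from Proposition 2.5(i) and the Sobolev and trace inequalities.

For (iii), take $\Gamma$ from Proposition 2.5(ii) with a small parameter $\delta'$, and join each point of $S$ to $\Gamma$ by a shortest segment. The resulting set satisfies $\mathcal H^1(G)\le\mathcal H^1(\Gamma)+\delta'\#S$ and $M(G)\le\delta'(\|h\|_{p'}+\|f\|_{q_*})$. ∎

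**Lemma 3.3.** *For each $t\in(0,1)$ there is $\varepsilon(t)\in(0,1)$ such that the following holds with $\varepsilon=\varepsilon(t)$. Let $B$ be good. Suppose that either $S=G=\emptyset$, or $S=\{a,b\}$, $G=[a,b]$ and $\operatorname{dist}(0,G)\le\varepsilon$. Let $\omega>0$ satisfy*
$$e(0,1)+\int_{\partial B}|\sigma|^{p'}+\frac{g(0,1)}\varepsilon\le\omega,\tag{3.3}$$
$$e(0,1)\le M(G)^{p'}+\varepsilon\omega,\qquad\mathcal H^1(\{y\in\Sigma\cap B:\operatorname{dist}(y,G)\ge\varepsilon\})\le\varepsilon,\tag{3.4}$$
*where $\operatorname{dist}(y,\emptyset)=\infty$. Then $e(0,t)\le2C_0t^\gamma\omega$.*

*Proof.* Suppose there are counterexamples with $\varepsilon_j\to0$. Dividing $\sigma_j,f_j,\theta_j$ by $\omega_j^{1/p'}$, we may assume $\omega_j=1$. Along a subsequence, $\sigma_j\rightharpoonup\sigma$ in $L^{p'}(B)$, $h_j\rightharpoonup h$ in $L^{p'}(\partial B)$, and $f_j\to0$ in $L^{q_1}(B)$. We may also assume that either $G_j=G=\emptyset$ for all $j$, or $G_j$ tends to a diameter $G$.

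Let $X$ be the closure of $C^1_c(\mathbb R^N\setminus G)$ in $W^{1,p}(B)$. For $\psi\in C^1_c(\mathbb R^N\setminus G)$, apply Proposition 2.2 to the sets $\Sigma_j\cap\overline B$, with $D\cap G=\emptyset$. The functions $\psi_j$ vanish on $S_j$ for large $j$. Passing to the limit in (3.1), and then using density, we get
$$\int_B\sigma\cdot\nabla\psi=\int_{\partial B}h\psi\qquad\forall\psi\in X.\tag{3.5}$$

Choose $w_j\in\mathcal L(G_j)$ with $\|\nabla w_j\|_p\le1$ and $\Lambda_j(w_j)\ge M_j(G_j)-1/j$. Normalize $w_j$ to vanish on $G_j$, or to have mean zero if $G_j=\emptyset$. By Proposition 2.5(i), a subsequence converges weakly in $W^{1,p}(B)$ to some $w$.

We claim that $w\in X$. This is clear if $G=\emptyset$. Otherwise, let $z_j$ be the midpoint of $G_j$. There are rotations $O_j\to I$ such that $\Theta_j(y)=z_j+(1-|z_j|)O_jy$ maps $\overline B$ into itself and $G$ into $G_j$. Then $w_j\circ\Theta_j\in X$ and $w_j\circ\Theta_j\rightharpoonup w$, which proves the claim.

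By (3.4), the compactness of the trace, and (3.5),
$$\limsup_j\|\sigma_j\|_{p'}\le\limsup_jM_j(G_j)\le\int_{\partial B}hw=\int_B\sigma\cdot\nabla w\le\|\sigma\|_{p'}.$$
Hence $\sigma_j\to\sigma$ strongly and equality holds throughout. So either $\sigma=0$, or $\sigma$ is a positive multiple of $|\nabla w|^{p-2}\nabla w$. In the latter case $w$ is $p$-harmonic in $B\setminus G$ by (3.5), and Theorem 2.6 applies. In both cases $\int_{B_t}|\sigma|^{p'}\le C_0t^{1+\gamma}$, which contradicts $e_j(0,t)>2C_0t^\gamma$. ∎

Fix $t_1\in(0,1/4)$ with $576\,C_0t_1^\gamma\le1/2$, and set $\tau=t_1/12$ and $\varepsilon=\varepsilon(t_1)$. We shall use Lemma 3.3 as follows. Let $\overline{B_r(y)}\subset\Omega\setminus A$. Every subset of $(r/12,r)$ of measure at least $r/12$ contains a radius $\rho$ such that $B_\rho(y)$ is good and $\int_{\partial B_\rho(y)}|\sigma|^{p'}\le12e(y,r)$. In this ball, (3.3) holds with
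$$\omega=24e(y,r)+g(y,r)/\varepsilon\tag{3.6}$$
(if this number is zero, use arbitrarily small $\omega>0$). If the remaining hypotheses of the lemma hold, then
$$e(y,\tau r)\le12\,e(y,t_1\rho)\le\tfrac12e(y,r)+Cg(y,r).\tag{3.7}$$

The next lemma takes the place of Gołąb's theorem. What matters is the sharp constant $2$ in (3.8) and the fact that $s<p'$.

**Lemma 3.4.** *There are $c_0,g_0>0$ with the following property. Let $(\Sigma,\sigma)$ be weakly minimal in $U$, let $\overline{B_r(x)}\subset U$ with $x\in\operatorname{spt}(\mathcal H^1\llcorner\Sigma)$, and let $g(x,r)\le g_0$. Then $F(x,r)\ge c_0$, and*
$$\mathcal H^1(\Sigma\cap B_r(x))\ge2r-C\Big(\int_{B_r(x)}|\sigma|^s\Big)^{1/\kappa},\qquad\kappa=1+(N-1)\Big(1-\frac s{p'}\Big).\tag{3.8}$$

*Proof. Step 1.* Let $y\in\Sigma$, $\overline{B_r(y)}\subset U$ and $\ell(y,r)\le\varepsilon/12$. By (2.1), the radius $\rho$ above can be chosen with $m(y,\rho)=0$. We have $\ell(y,\rho)\le\varepsilon$. Inequality (3.2) with $G=\emptyset$ gives $e(y,\rho)\le M(\emptyset)^{p'}$ and, by Lemma 3.2(i), $\ell(y,\rho)\le C\omega$. Hence (3.7) holds, together with
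$$\ell(y,\tau r)\le C\big(e(y,r)+g(y,r)\big).$$

Choose first $\eta$ and then $g_0$ small. Then the conditions $\ell\le\varepsilon/12$, $e\le\eta$, $g\le g_0$ pass from the radius $r$ to $\tau r$. If they hold at one radius, the two recursions and $g(y,\tau^ir)\to0$ give $e(y,\tau^ir)\to0$ and $\ell(y,\tau^ir)\to0$. Thus $\Sigma$ has density zero at $y$.

If $F(x,r)<c_0$ with $c_0$ small, these conditions hold at the radius $r/2$ for every $y\in\Sigma\cap B_{r/2}(x)$. By (2.2), $\mathcal H^1(\Sigma\cap B_{r/2}(x))=0$, contrary to the choice of $x$.

*Step 2.* Put $t_0=\min\{1,c_0/(4\lambda)\}$ and $T=\{\rho\in(0,r):m(x,\rho)\le1\}$. For a good ball with $\rho\in T$, let $G$ be a segment of length $t_0$ containing $S$. Step 1, (3.2) and Lemma 3.2(i) give
$$c_0\le CH^{p'}+c_0/4.$$
After decreasing $g_0$, this forces $\|h\|_{L^s(\partial B)}\ge c$. In the original variables, $\int_{\partial B_\rho(x)}|\sigma|^s\ge c\rho^{\kappa-1}$. Therefore
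$$\int_{B_r(x)}|\sigma|^s\ge c\int_T\rho^{\kappa-1}d\rho\ge \frac c\kappa|T|^\kappa.$$
Since $\mathcal H^1(\Sigma\cap B_r(x))\ge2(r-|T|)$ by (2.1), we obtain (3.8). ∎

**Lemma 3.5.** *Let $\mathcal G(\Sigma,A)<\infty$, let $D\subset\Omega\setminus A$ be compact, and let $\zeta>0$. There are a closed set $Z\subset\overline\Omega\setminus D$ and a finite union $K\subset\Omega$ of possibly degenerate segments such that*
$$C_{f,\Omega}(Z\cup K;A)+\lambda\mathcal H^1(Z\cap\Omega)+\lambda\mathcal H^1(K)\le\mathcal G(\Sigma,A)+\zeta.$$

*Proof.* Let $\sigma$ be the optimal flux and let $\eta\in(0,1)$.

*Step 1.* We show that $\mathcal H^1$-a.e. $x\in\Sigma\cap\Omega$ is the center of arbitrarily small good balls admitting a connected finite union of segments $G\supset S$ with
$$W(G)\le(1+\eta)\lambda\,\ell(x,\rho).\tag{3.9}$$
Fix a large integer $n$ depending on $\eta$. By (2.2) and (2.3), for almost every $x$ there is a sequence $r\to0$ along which
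$$\ell(x,r)\ge\tfrac12,\qquad\ell(x,nr)\le\tfrac52,\qquad e(x,nr)+g(x,nr)\to0.$$
Any subset of $(r,nr)$ of measure at least $r$ contains a good radius $\rho$ with $\int_{\partial B_\rho(x)}|\sigma|^{p'}\le n\,e(x,nr)$, so that $H=o(1)$. We choose $\rho$ in this way in each of the following cases. Let $T=\{\rho\in(r,nr):m(x,\rho)\le1\}$.

*Case 1: $|T|\ge r$.* Take $\rho\in T$, and let $G\supset S$ be a segment of length $1/(4n)$. Then $W(G)\le\lambda/(4n)+o(1)$, while $\ell(x,\rho)\ge1/(2n)$.

*Case 2: $|T|<r$.* By (2.1), the radii below $nr$ with $m\ge3$ have measure at most $5nr/6$. So we can take $\rho\in(nr/12,nr)$ with $m(x,\rho)\le2$. Let $G\supset S$ be a union of two radii of $\overline B$. Then $W(G)\le2\lambda+o(1)$, while (2.1) gives $\ell(x,\rho)\ge2(\rho-2r)/\rho\ge2(1-24/n)$.

This proves (3.9). By the Vitali–Besicovitch theorem, finitely many of these balls, with disjoint closures, cover $\Sigma\cap\Omega$ up to length less than $\eta$. Apply Lemma 3.1 in them one after another. A replacement leaves the other balls good, with the same $S$ and $h$, so the estimates remain valid.

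We obtain a set $\Sigma_1=Z_1\cup K_1$ with a flux $\sigma_1$. Here $Z_1$ is the part of $\Sigma$ outside the open balls, $K_1$ is a finite union of segments, $\mathcal H^1(Z_1\cap\Omega)<\eta$, and
$$\frac1{p'}\int_\Omega|\sigma_1|^{p'}+\lambda\mathcal H^1(Z_1\cap\Omega)+\lambda\mathcal H^1(K_1)\le(1+\eta)\mathcal G(\Sigma,A).\tag{3.10}$$

*Step 2.* Cover the compact set $Z_1\cap D$ by finitely many open balls centered in $D$, with radii summing to at most $2\eta$. As $t$ runs from $1$ to $2$, expand each ball about its center according to $d\rho/dt=\rho/t$. Whenever two closures meet, initially or later, replace the two balls by one that contains both and whose radius is the sum of theirs.

There are finitely many mergers. We get families $\mathcal B(t)$ of balls with disjoint closures, which cover $Z_1\cap D$ and have total radius at most $4\eta$. Each ball meets $D$, so for small $\eta$ the closures lie in $\Omega\setminus A$. The annuli swept out by the spheres are disjoint. Hence (2.1) and (3.10) give
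$$\int_1^2\sum_{B_\rho(x)\in\mathcal B(t)}\rho\Big(\int_{\partial B_\rho(x)}|\sigma_1|^{p'}+\#(\Sigma_1\cap\partial B_\rho(x))\Big)\frac{dt}t\le C\,\mathcal G(\Sigma,A).$$

Choose $t$ such that all the balls are good for $(\Sigma_1,\sigma_1)$ and the sum is at most $C\mathcal G(\Sigma,A)$. In each ball, make the replacement of Lemma 3.2(iii). The left side of (3.10) increases by at most
$$4\eta\big(C_\delta+C\|f\|_{q_1}^{p'}\big)+C\delta\,\mathcal G(\Sigma,A).$$
Let $Z$ be what remains of $Z_1$. Let $K$ be what remains of $K_1$, together with the new segments. Choosing first $\delta$ and then $\eta$ small, we conclude by (2.4). ∎

*Proof of Theorem 1.2. Step 1.* We construct a minimizing sequence of weakly minimal sets. Start from any minimizing sequence. After extraction, its anchors $A_j$ converge to a set $A$ with $\#A\le k$. Apply Lemma 3.5 with $\zeta=1/j$ and
$$D_j=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega\cup A_j)\ge1/j\}.$$
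This gives a closed set $Z_j$ disjoint from $D_j$ and a union of $n_j$ segments.

Let $K_j$ minimize $C_{f,\Omega}(Z_j\cup K;A_j)+\lambda\mathcal H^1(K)$ among compact sets $K\subset\overline\Omega$ with at most $n_j$ components. It exists by Corollary 2.3 and the theorems of Blaschke and Gołąb, applied to each component. Put $\Sigma_j=Z_j\cup K_j$ and let $\sigma_j$ be the optimal flux. The sequence $(\Sigma_j,A_j)$ is still minimizing.

We claim that $(\Sigma_j,\sigma_j)$ is weakly minimal in the interior of $D_j$. Consider a good ball centered on $K_j$ with closure in that interior, normalized to $B$, and a connected or empty $G\supset S$. By Lemma 3.1 and (2.4), it suffices to check that $(K_j\setminus B)\cup G$ has at most $n_j$ components.

At most $n_j-1$ components of $K_j$ miss $\overline B$. Let $K'$ be the union of the others. A relatively open and closed subset of $(K'\setminus B)\cup G$ that misses $G$ also misses $\overline B$. It is therefore open and closed in $K'$, and hence empty. So $(K'\setminus B)\cup G$ is connected or empty, which proves the claim.

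*Step 2.* We pass to the limit. Along a subsequence, $\mu_j=\mathcal H^1\llcorner(\Sigma_j\cap\Omega)$ converges weakly to a measure $\mu$ on $\overline\Omega$. Since $p'/s>1$, we may also assume $|\sigma_j|^s\rightharpoonup v$ in $L^{p'/s}(\Omega)$. Let $\Sigma=\operatorname{spt}\mu$. By Corollary 2.3,
$$C_{f,\Omega}(\Sigma;A)\le\liminf_jC_{f,\Omega}(\Sigma_j;A_j).$$

Let $x\in(\Sigma\cap\Omega)\setminus A$ and let $r$ be small. There are points $x_j\in\operatorname{spt}\mu_j$ tending to $x$. Apply (3.8) in $B_{r-|x_j-x|}(x_j)$, let $j\to\infty$, and use Hölder's inequality:
$$\mu\big(\overline{B_r(x)}\big)\ge2r-C\Big(\int_{B_r(x)}v\Big)^{1/\kappa}\ge2r-Cr\Big(\frac1r\int_{B_r(x)}v^{p'/s}\Big)^{s/(p'\kappa)}.$$
By (2.3), $\liminf_{r\to0}\mu(B_r(x))/(2r)\ge1$ for $\mathcal H^1$-a.e. $x\in\Sigma\cap\Omega$. Therefore
$$\mathcal H^1(\Sigma\cap\Omega)\le\mu(\overline\Omega)=\lim_j\mathcal H^1(\Sigma_j\cap\Omega),$$
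and $(\Sigma,A)$ solves Problem 1.1. ∎

## 4 Proofs of Theorem 1.3 and Theorem 1.4

In this section $(\Sigma,A)$ is a solution, $\Sigma$ is reduced and $\sigma$ is the optimal flux. We need two more lemmas.

**Lemma 4.1.** *Let $f\in L^{q_*}(\Omega)$, $\overline{B_R(x)}\subset\Omega\setminus A$, $0<r<R$ and $\delta\in(0,1)$. Then*
$$F(x,r)\le\frac rRF(x,R)+C_\delta+\delta\sup_{r\le\rho\le R}\|f_{x,\rho}\|_{L^{q_*}(B)}^{p'}.$$

*Proof.* Denote the sum of the last two terms by $V$. The function $\Psi(\rho)=\rho F(x,\rho)$ is nondecreasing, and (2.1) gives
$$\Psi'(\rho)\ge\frac1{p'}\int_{\partial B_\rho(x)}|\sigma|^{p'}+\lambda\,m(x,\rho)\quad\text{a.e.}$$
By (3.2) and Lemma 3.2(iii) with a small enough parameter, $2\Psi/\rho\le\Psi'+V$ a.e. in $(r,R)$. The singular part of the derivative of $\Psi$ is nonnegative, so $(\rho^{-2}\Psi)'\ge-V\rho^{-2}$ as measures. Integrating from $r$ to $R$ gives the result. ∎

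Since $\Sigma$ may have gaps, replacing it by a chord can increase its length. The next lemma shows that the gaps are negligible compared with the energy.

**Lemma 4.2.** *Let $f\in L^{q_1}(\Omega)$. Let $B$ be good, with $0\in\Sigma$ and $\#S\le2$, and let (3.3) hold with $\omega>0$ sufficiently small in terms of $N,p,\lambda$. Then $S$ consists of two points $a,b$. With $G=[a,b]$, $d=\operatorname{dist}(\cdot,G)$ and $\delta=\omega^{1/(4p')}$, we have:*

*(i) $\mathcal H^1(\Sigma\cap B\cap\{d\ge\delta\})\le C\delta^2$;*

*(ii) $d\le2\delta$ on $\Sigma\cap B_{1/2}$, and $\operatorname{dist}(\cdot,\Sigma)\le2\delta$ on $G$;*

*(iii) $\mathcal H^1(\Sigma\cap B_t)\le2t+C\omega$ for $t\in(0,1)$;*

*(iv) $e(0,1)\le M(G)^{p'}+C\delta^{(N-1)/(p-1)}\omega$.*

*Proof. Step 1.* We have $H\le C\omega^{1/p'}$, and $F(0,1)\ge c_0$ by Lemma 3.4. Let $t_0$ be as in the proof of that lemma. If $\#S\le1$ or $\operatorname{diam}S<t_0$, then $S$ lies in a connected set of length at most $2t_0$ that contains a segment of length $t_0$. Then (3.2) gives $c_0\le C\omega+c_0/2$, which is impossible. So $S=\{a,b\}$ with $|a-b|\ge t_0$.

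Comparing with two segments of length $t_0$, as in Lemma 3.2(ii), gives $c_0\le C(H+|\theta(b)|)^{p'}+c_0/2$. Hence
$$|\theta(b)|\ge c.\tag{4.1}$$
Comparing with the chord gives
$$\frac{e(0,1)}{p'}+\lambda\mathcal H^1(\Sigma\cap B)\le\frac{M(G)^{p'}}{p'}+\lambda|a-b|\le\lambda|a-b|+C\omega.\tag{4.2}$$

*Step 2.* Consider the $1$-Lipschitz functions
$$u_1(y)=\frac{(y-a)\cdot(b-a)}{|b-a|},\qquad u_2(y)=\frac{|y-a|-|y-b|+|a-b|}2,$$
and the open sets $Y_i=(0,|a-b|)\setminus u_i(\Sigma\cap\overline B)$. We claim that $|Y_i|\le C\omega$.

For compact $J\subset Y_i$, let $\psi(y)=|J\cap(-\infty,u_i(y))|$. Then $\psi\in\mathcal L(\Sigma\cap\overline B)$ and $0=\psi(a)\le\psi\le\psi(b)=|J|$. The level sets $\{u_i=z\}$, $z\in J$, are hyperplanes or sheets of hyperboloids. They bound convex sets, so their areas in $B$ are uniformly bounded. The coarea formula gives $\int_B|\nabla\psi|^p\le\int_B|\nabla\psi|\le C|J|$. By (3.1) and (4.1),
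$$c|J|\le C\omega^{1/p'}\big(|J|+|J|^{1/p}\big),$$
and the claim follows.

*Step 3.* For $y\in B$, let $\xi_a,\xi_b$ be the unit vectors along $y-a$ and $y-b$. Then $\xi_a+\xi_b=(|y-a|^{-1}+|y-b|^{-1})(y-z)$ for some $z\in G$. Therefore
$$|\nabla u_2|^2=1-\tfrac14|\xi_a+\xi_b|^2\le1-\tfrac14d^2.$$
Consequently,
$$|a-b|-C\omega\le|u_2(\Sigma\cap B)|\le\int_{\Sigma\cap B}|\nabla u_2|\,d\mathcal H^1\le\int_{\Sigma\cap B}\Big(1-\frac{d^2}8\Big)d\mathcal H^1.$$
With (4.2), this gives $\int_{\Sigma\cap B}d^2\,d\mathcal H^1\le C\omega\le C\delta^4$, which proves (i).

If $z\in\Sigma\cap B_{1/2}$ and $d(z)>2\delta$, then $F(z,\delta)\le C\delta$, contradicting Lemma 3.4. Next, the image of $\Sigma\cap B\cap\{d<\delta\}$ under $u_1$ covers $[0,|a-b|]$ up to measure $C\delta^2<\delta$. These two facts prove (ii).

Projecting onto $G$ gives $\mathcal H^1(\Sigma\cap B\setminus B_t)\ge|a-b|-|Y_1|-2t$. With (4.2), this proves (iii).

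*Step 4.* By (i), there is a compact set $J'\subset(\delta,2\delta)\setminus d(\Sigma\cap\overline B)$ with $|J'|\ge\delta/2$. The function $\chi(y)=|J'\cap(d(y),\infty)|/|J'|$ belongs to $\mathcal L(\Sigma\cap\overline B)$. It equals $1$ on $G$, vanishes where $d\ge2\delta$, and satisfies $|\nabla\chi|\le2/\delta$.

Test (3.1) with $\chi\psi$, where $\psi$ is the function of Step 2 for $i=1$. We get
$$c|J|\le C\delta^{-1}\omega^{1/p'}|J|+C\omega^{1/p'}\big(\delta^{N-1}|J|\big)^{1/p}.$$
Since $\delta^{-1}\omega^{1/p'}=\delta^3$, the first term on the right can be absorbed. Hence $|Y_1|\le C\delta^{(N-1)/(p-1)}\omega$. Inserting $\mathcal H^1(\Sigma\cap B)\ge|a-b|-|Y_1|$ into (4.2) proves (iv). ∎

*Proof of Theorem 1.3. Step 1.* We prove (i). We have $\|f_{x,\rho}\|^{p'}_{L^{q_*}(B)}\le Cg(x,\rho)$, and $g(x,\rho)\to0$ uniformly on $D$ as $\rho\to0$. Lemma 4.1 therefore gives $F(x,r)\le C$ for $x\in D$ and small $r$. This is the upper bound.

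Let $x\in\Sigma\cap D$, and suppose that $\ell(x,r)\le\tau^i\min\{\varepsilon/12,c_0/(2\lambda)\}$. By Step 1 of Lemma 3.4, inequality (3.7) applies $i$ times, and
$$F(x,\tau^ir)\le2^{-i}C+Cg(x,r)+c_0/2.$$
For a fixed large $i$ and all small $r$, this contradicts Lemma 3.4. The lower bound follows.

*Step 2.* Suppose that $y\in\Sigma$, $\overline{B_r(y)}\subset\Omega\setminus A$ and
$$\ell(y,r)\le\tfrac52,\qquad e(y,r)\le\eta,\qquad g(y,r)\le g_1.\tag{4.3}$$
By (2.1), the radii in $(r/12,r)$ with $m\le2$ have measure at least $r/12$. Choose $\rho$ among them and define $\omega$ as in (3.6). If $\eta$ and $g_1$ are small, Lemma 4.2 applies, and its parts (i), (ii) and (iv) supply the remaining hypotheses of Lemma 3.3. Thus (3.7) holds. Part (iii) gives $\ell(y,\tau r)\le2+C\omega$. Choosing first $\eta$ and then $g_1$ small, we conclude that (4.3) passes from $r$ to $\tau r$.

*Step 3.* By (2.2) and (2.3), for $\mathcal H^1$-a.e. $x\in\Sigma\cap\Omega$ there is $r>0$ with $\overline{B_{2r}(x)}\subset\Omega\setminus A$ and
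$$\ell(x,11r/10)\le9/4,\qquad e(x,2r)\le\eta/2,\qquad g(x,2r)\le g_1.$$
Then (4.3) holds at every $y\in\Sigma\cap B_{r/10}(x)$, and hence at all radii $\tau^ir$.

Let $\omega_i(y)$ be the corresponding numbers (3.6). By (3.7), they tend to zero uniformly in $y$. If $f\in L^q(\Omega)$ with $q>q_1$, then $g(y,\rho)=O(\rho^{Np'(1/q_1-1/q)})$, so they decay geometrically. Using the line through $y$ parallel to the chord, Lemma 4.2(ii) gives
$$\beta(y,t)\le C\omega_i(y)^{1/(4p')}\qquad\text{for }\tau^{i+2}r<t\le\tau^{i+1}r.$$
Theorem 2.7 now yields (ii). ∎

*Proof of Theorem 1.4.* Let $(x_i)_{i\ge1}$ be dense in $\Omega$, let $L=3\operatorname{diam}\Omega$, and define
$$f(y)=\sum_{i\ge1}2^{-i}|y-x_i|^{-N/q_1}\log\frac L{|y-x_i|}.$$
By Minkowski's inequality, $f\in L^q(\Omega)$ for all $q<q_1$. Each summand is radially decreasing, so its norm on a ball is at most its norm on the ball of the same radius centered at $x_i$. Hence
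$$\|f_{x,\rho}\|_{L^{q_*}(B)}\le C\log(L/\rho)\qquad\text{whenever }B_\rho(x)\subset\Omega.$$

Suppose that $(\Sigma,A)$ is a solution. The open set $\Omega\setminus(\Sigma\cup A)$ is nonempty, so it contains some $x_i$. Since $\delta$ in Lemma 4.1 is arbitrary,
$$e(x_i,r)^{1/p'}=o\big(\log(L/r)\big)\qquad\text{as }r\to0.$$
Now fix a nonnegative $\phi\in C^1_c(B)$ with $\int\phi=1$. For small $r$, the function $\phi((\cdot-x_i)/r)$ belongs to $\mathcal T(\Sigma,A)$. Testing the flux with it gives
$$2^{-i}\log(L/r)\le\int_Bf_{x_i,r}\,\phi\le\|\nabla\phi\|_p\,e(x_i,r)^{1/p'},$$
a contradiction. ∎

**Remark 4.3.** Given $n>k$, there is a smooth load for which every reduced solution has at least $n-k$ nondegenerate components that meet neither $A$ nor $\partial\Omega$.

Indeed, fix disjoint closed balls $\overline{B_R(x_i)}\subset\Omega$, $1\le i\le n$, and a nonzero function $\phi=\partial_1\xi$ with $\xi\in C_c^\infty(B)$. For $b>0$ and $r<R$, take
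$$f=b\,r^{-N/q_1}\sum_{i=1}^n\phi\big((\cdot-x_i)/r\big).$$
The correspondingly rescaled fields $-(\xi,0,\dots,0)$ add up to a flux for $(\emptyset,\emptyset)$. Thus $\min\mathcal G=O(r)$ for fixed $b$.

At least $n-k$ of the closed balls contain no anchor. In each of them, Lemma 4.1 gives
$$e(x_i,r)\le O(r^2)+C_\delta+C_\phi\,\delta\,b^{p'}.$$
If $\Sigma$ missed $B_r(x_i)$, testing with $\phi((\cdot-x_i)/r)$ would give $e(x_i,r)\ge c_\phi b^{p'}$. This is impossible if we choose $\delta$ small, then $b$ large, then $r$ small. So $\Sigma$ has positive length in $B_r(x_i)$, and by Theorem 1.3 it contains an arc there. As the total length is $O(r)$, the component of this arc stays inside $B_R(x_i)$.
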